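\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\theoremstyle{definition}
\newtheorem{assu}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{rema}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ft}{f^\circ}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Lhat}{\widehat{\mathcal L}}
\newcommand{\Rhat}{\widehat{\mathcal R}}

\title{Exponential Training Time of Langevin Dynamics\\
in ReLU Teacher-Student Settings\\ and its Inferiority to Kernel Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks trained by Langevin dynamics are known to achieve a smaller excess risk than any kernel method when the true function is a two-layer ReLU network. The bounds on the training time behind this result are exponential. We show that the exponential time is a property of the dynamics itself. Fix any polynomial range for the student size, the weight decay and the initialization scale relative to the temperature. Then there are teachers of constant width on which Langevin dynamics does essentially no better than the zero predictor for time $\exp(d^{1-\gamma})$, for any given $\gamma>0$, while a kernel method learns them to any fixed relative accuracy in polynomial time. For teachers of logarithmic width the bound is $\exp(\Omega(d))$. It covers students of any fixed depth, arbitrarily low temperatures and annealing. For a three-neuron student and teacher, we also prove a lower bound exponential in a power of the condition number, valid however the temperature and the weight decay are tuned. The key tool is a stability theorem that is uniform in time and needs no mixing assumption: a perturbation of size $\eta$ in the potential changes the law of the dynamics by $O(\eta(1+\KL))$ in total variation, where $\KL$ is the divergence of the initial law from the Gibbs measure.
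\end{abstract}

\section{Introduction}

A theory of why neural networks outperform kernel methods has to account for the training algorithm. Langevin dynamics, that is, gradient descent with Gaussian noise, has been a standard choice for this purpose, because it converges to a Gibbs measure even when the objective is non-convex \cite{RRT,VW}. Suzuki and Akiyama \cite{SA} used it to separate trained networks from all linear estimators. Akiyama and Suzuki \cite{AS} obtained such a separation for a two-layer ReLU teacher of width $m\le d$. Their student has the same width as the teacher. A first phase of Langevin dynamics brings it close to the teacher, and a second phase of gradient descent then gives excess risk $\tilde O(1/n)$.

The cost of this procedure is polynomial in the sample size $n$. However, the bound on the length of the first phase contains a factor $\exp(m^2\beta)$, and the inverse temperature $\beta$ grows with the dimension $d$ and with $1/\sigma_{\min}$, where $\sigma_{\min}$ bounds the singular values of the teacher from below. Similar factors occur for mean-field Langevin dynamics \cite{NWS,Chizat,MWE}. They come from a worst-case estimate of the log-Sobolev constant that ignores the teacher-student structure. Since teachers with inverse polynomial $\sigma_{\min}$ can be learned in polynomial time by tensor methods \cite{ATV}, one may hope that a better analysis, a wider student or annealing would remove them. Whether this is so decides whether the superiority over kernel methods is visible in a feasible amount of time.

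Two kinds of lower bounds are available, and neither answers the question. The first uses correlational statistical queries \cite{DKKZ,Goel} or compares noisy gradient descent with a run on uninformative labels \cite{AbS,AB}. For teachers of width $m$, such arguments stop at time $d^{O(m)}$. They must do so, because a small bias in the gradient becomes detectable once it is averaged for long enough. The second kind uses free energy barriers \cite{HKS,BGJ,BMNW}. It gives exponential bounds, but only when the barrier exceeds the initial free energy. A randomly initialized network with many interacting neurons may start with far more free energy than the $O(d)$ needed to align a neuron with the teacher.

In this paper, we show that a reversible dynamics cannot average a small bias for an unlimited time. Its sensitivity to the potential is bounded by its initial free energy, however long it runs. This turns a polynomially small correlation into an exponential lower bound. Our contributions are as follows.
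\begin{itemize}
\item We prove that Langevin dynamics needs time $\exp(d^{1-O(1/m)})$ to learn a two-layer ReLU teacher of width $m$ (Theorem~\ref{theo:dim}). The bound is unconditional. It holds for students of polynomial size and fixed depth, and it allows annealing. For constant $m$, a kernel method learns the same teachers in polynomial time (Proposition~\ref{prop:upper}). To our knowledge, this is the first exponential lower bound for Langevin training of such general students on teachers that are learnable in polynomial time.
\item For the student of \cite{AS} with $m=d=3$, we prove that the first phase needs time $\exp(\Omega(\sigma_{\min}^{-1/3}))$ to succeed with high probability, for every $\beta\ge1$ and every weight decay (Theorem~\ref{theo:cond}).
\item Both results follow from a time-uniform stability theorem for Langevin dynamics in an arbitrary Lipschitz potential (Theorem~\ref{theo:stab}). Its constant is absolute, and no log-Sobolev constant or spectral gap appears in it.
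\end{itemize}

\paragraph{Other related work: stability and hardness of Langevin dynamics}
Stability bounds for non-convex Langevin dynamics typically grow with time \cite{Mou} or contain an exponentially large mixing constant \cite{RRT,LLQ,FR}. The closest result in spirit is that of Harel et al.\ \cite{Harel}, who bound the generalization gap by $O(\sqrt{\beta/n})$ at all times using the decrease of the free energy. They compare the dynamics with a fixed reference measure, whereas we need to compare two dynamics with each other. Our proof combines analytic perturbation theory for sectorial forms \cite{Kato} with a derivative inequality for bounded polynomials, in the manner of the polynomial method \cite{Beals}. Spurious local minima for students as wide as the teacher were found in \cite{SS}, and exponential training times were observed numerically in \cite{Barbier}. Recent positive results for Langevin dynamics concern statistical rates at stationarity \cite{Shang}, convergence under lower bounds on the tangent kernel \cite{Tsipory}, and estimators built from time averages of the weights \cite{WDL}.

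\subsection{Notations}
We write $[m]=\{1,\dots,m\}$. The symbols $\|\cdot\|$ and $\ip{\cdot,\cdot}$ are Euclidean for vectors and refer to $L^2(P_X)$ for functions of the input. The standard basis is $e_1,\dots,e_d$, and $\mathbf B(r)$ is the open ball of radius $r$ around the origin. We write $\KL(\mu\|\pi)$ for the Kullback--Leibler divergence. Gradients of locally Lipschitz functions are understood almost everywhere.

\section{Problem settings}

We use the regression model of \cite{AS}. The observations are
\[
 y_i=\ft(x_i)+\xi_i,\qquad i\in[n],
\]
where the $x_i$ are i.i.d.\ from the uniform distribution $P_X$ on $\Sph$, and the $\xi_i$ are i.i.d., centered, independent of everything else and bounded by $1$. The excess risk of an estimator $\hat f$ is $\|\hat f-\ft\|^2$. In particular, the zero predictor has excess risk $\|\ft\|^2$.

\subsection{Model of true functions}
Let $\sigma(u)=\max\{u,0\}$. The class $\mathcal F^\circ$ of \cite{AS} consists of the functions $\sum_{j=1}^m a_j^\circ\sigma(\ip{w_j^\circ,x})$ with $m\le d$ and $a_j^\circ\in\{\pm1\}$, such that all singular values of $W^\circ=(w_1^\circ\cdots w_m^\circ)$ lie in $(\sigma_{\min},1]$.

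Our hard teachers are perturbations of the planar networks of Diakonikolas, Kane, Kontonis and Zarifis \cite{DKKZ}. Let $m\le d-2$ be a multiple of $4$, let $0<\delta\le d^{-3}$, and put $u_j=\cos(2\pi j/m)e_1+\sin(2\pi j/m)e_2$. For an orthogonal matrix $O$, define
\begin{equation}\label{eq:teacher}
 \ft(x)=\sum_{j=1}^m(-1)^j\sigma(\ip{w^\circ_j,x}),\qquad
 w_j^\circ=O\bigl(m^{-1/2}u_j+\delta e_{j+2}\bigr).
\end{equation}
The singular values of $W^\circ$ are $\sqrt{1/2+\delta^2}$ and $\delta$. Hence $\ft\in\mathcal F^\circ$ whenever $\sigma_{\min}<\delta$.

\section{Estimators}

\subsection{Linear estimators}
An estimator is linear if it is a linear function of $(y_1,\dots,y_n)$. We need only one example. Let $\mathbf k_q$ be the reproducing kernel of the subspace of $L^2(P_X)$ formed by the polynomials of degree at most $q$, and put
\[
 \hat f_q(x)=\frac1n\sum_{i=1}^n y_i\,\mathbf k_q(x_i,x).
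\]
The kernel is a polynomial of degree $q$ in $\ip{x_i,x}$, so a prediction costs $O(n(d+q))$ operations.

\subsection{Student networks trained by Langevin dynamics}
A student is a measurable function $f(x;\theta)$ with parameter $\theta\in\R^p$. We write $f_\theta=f(\cdot\,;\theta)$ and impose the following condition.

\begin{assu}\label{assu}
There are $K\ge1$ and $\ell\ge0$ such that, for every $x\in\Sph$:
\begin{itemize}
\item[(i)] $f(x;0)=0$, and $f(x;\cdot)$ is $Kr(1+r)^\ell$-Lipschitz on $\mathbf B(r)$ for every $r>0$;
\item[(ii)] $f(x;\theta)\ip{\theta,\nabla_\theta f(x;\theta)}\ge-K$ for almost every $\theta$.
\end{itemize}
\end{assu}

A bias-free ReLU network with $L\ge2$ layers of any widths satisfies (i) with $K=L$ and $\ell=L-2$. It satisfies (ii) because $\ip{\theta,\nabla_\theta f}=Lf$. Multiplying the output by a factor at most one, as in the mean-field and NTK scalings, preserves both conditions. The student of \cite{AS} is the clipped network
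\begin{equation}\label{eq:clipped}
 f(x;\theta)=\sum_{j=1}^m\bar a_j\,\sigma(\ip{\bar w_j,x}),\qquad \bar u=R\tanh(u|u|/2R),
\end{equation}
where $R>1$ is fixed and the clipping acts on each coordinate. It satisfies Assumption~\ref{assu} with $\ell=0$ and $K=O(p^2)$, since $\bar u$, $\dd\bar u/\dd u$ and $u\,\dd\bar u/\dd u$ are bounded.

The training objective is
\[
 \Rhat_\lambda(\theta)=\Lhat(\theta)+\lambda\|\theta\|^2,\qquad
 \Lhat(\theta)=\frac1{2n}\sum_{i=1}^n\bigl(y_i-f(x_i;\theta)\bigr)^2 .
\]
We allow $n=\infty$, which means $\Lhat(\theta)=\frac12\|f_\theta-\ft\|^2$. Langevin dynamics is the diffusion
\begin{equation}\label{eq:langevin}
 \dd\theta_t=-\nabla\Rhat_{\lambda_t}(\theta_t)\,\dd t+\sqrt{2/\beta_t}\,\dd B_t,\qquad \theta_0\sim\mathcal N(0,s^2I_p).
\end{equation}
With constant $\beta$ and $\lambda$, it is the small-step limit of the first phase of \cite{AS}. The time $t$ corresponds to the step size multiplied by the number of iterations.

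\begin{defi}
Let $C\ge1$ and $Q=d^C$. A deterministic choice of student, scale $s$ and schedule $(\beta_t,\lambda_t)_{t\ge0}$ is \emph{$C$-admissible} if Assumption~\ref{assu} holds with $\ell\le C$ and $p,K\le Q$, the schedule is piecewise constant with at most $Q$ pieces, and
\[
 \beta_t\ge1,\qquad Q^{-1}\le\lambda_t\le Q,\qquad Q^{-1}\le\beta_ts^2\le Q\qquad\text{for all }t.
\]
\end{defi}

With the standard initialization $s=1$, this allows $1\le\beta_t\le Q$. With $s^2=1/(2\beta\lambda)$, which is the Gaussian prior associated with the weight decay, $\beta$ can be arbitrarily large. The pieces of the schedule may have any lengths, and the schedule need not be monotone.

\section{Excess risk analysis and its comparison}

We first check that the teachers \eqref{eq:teacher} are easy for a kernel method and for the Gibbs measure. We then give the lower bounds for the dynamics.

\subsection{Upper bounds for a linear estimator and for the Gibbs measure}

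\begin{prop}\label{prop:upper}
Let $\ft$ be given by \eqref{eq:teacher}.
\begin{itemize}
\item[(a)] For all $q,n\ge1$,
\[
 \E\|\hat f_q-\ft\|^2\le m^4\Bigl(\frac1q+\frac{4d(d+1)^q}{n}\Bigr)\|\ft\|^2 .
\]
\item[(b)] Take the student $\sum_{j=1}^ma_j\sigma(\ip{w_j,x})$ with $n=\infty$, $\lambda=d^{-6}$ and $\beta=d^8$. If $\theta$ has density proportional to $\exp(-\beta\Rhat_\lambda)$, then $\E\|f_\theta-\ft\|^2\le(32/d)\|\ft\|^2$.
\end{itemize}
\end{prop}

The proof is standard and is given in Appendix~\ref{app:upper}. By (a), for constant $m$ any fixed relative accuracy is reached with polynomially many samples and operations. By (b), one fixed admissible setting, whose $\beta$ and $\lambda$ do not depend on $m$ or $\delta$, learns all these teachers at equilibrium.

\subsection{Lower bounds for the neural networks}

The main result is Theorem~\ref{theo:dim}. We begin with the stability theorem on which it rests.

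\paragraph{Stability uniformly in time:}
Let $\Omega\subset\R^p$ be bounded and open, and let $U$ be Lipschitz on $\overline\Omega$. Consider the diffusion $\dd\theta_t=-\nabla U(\theta_t)\dd t+\sqrt2\,\dd B_t$ and its exit time $\tau$ from $\Omega$. Its killed semigroup is
\[
 P_t^Ug(\theta)=\E\bigl[g(\theta_t)\mathbf 1\{t<\tau\}\mid\theta_0=\theta\bigr].
\]

\begin{theo}\label{theo:stab}
There is an absolute constant $C_0$ with the following property. Let $U$ and $V$ be Lipschitz on $\overline\Omega$, let $\pi$ be the probability measure on $\Omega$ with density proportional to $e^{-U}$, and let $\mu$ be a probability measure on $\Omega$ with $\KL(\mu\|\pi)<\infty$. Then, for every measurable $g:\Omega\to[0,1]$,
\[
 \sup_{t\ge0}\Bigl|\int P_t^{U+V}g\,\dd\mu-\int P_t^Ug\,\dd\mu\Bigr|
 \le C_0\,\sup_\Omega|V|\,\bigl(1+\KL(\mu\|\pi)\bigr).
\]
\end{theo}

The proof is in Appendix~\ref{app:stab}. The bound does not involve $p$, $t$ or the Lipschitz constants, and the choice $g=1$ compares exit probabilities. The idea is to regard $F(z)=\int P_t^{U+zV}g\,\dd\mu$ as a function of a complex variable. Reversibility extends $F$ to a disc of radius of order $1/\sup|V|$, with a bound that is independent of $t$ but exponential in the initial free energy. For real $z$, on the other hand, $F(z)$ lies in $[0,1]$. Together these two facts bound $F'$ by the \emph{logarithm} of the first bound.

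\begin{rema}
Theorem~\ref{theo:stab} also gives a generalization bound. Suppose that the loss of each example is Lipschitz in $\theta$ with values in $[0,1]$, and that $\theta_0$ is drawn from the Gaussian prior associated with the weight decay. Then the divergence is at most $\beta$ on every ball, and replacing one example changes the potential by at most $\beta/n$. Letting the ball grow to $\R^p$, we find that the law of $\theta_t$ changes by at most $C_0\beta(1+\beta)/n$ in total variation. This bounds the expected generalization gap at all times. It improves on the order $\sqrt{\beta/n}$ when $n\gg\beta^3$ and $\beta\ge1$.
\end{rema}

\paragraph{Exponential time in the dimension:}

\begin{theo}\label{theo:dim}
For every $C\ge1$ there are constants $A\ge3$ and $d_0$ such that the following holds for $d\ge d_0$. Let $\ft$ be the teacher \eqref{eq:teacher} with a uniformly random $O$, and suppose that
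\[
 m\ge2A,\qquad 0<\delta\le d^{-A},\qquad d^A\le n\le\infty .
\]
Then every $C$-admissible Langevin dynamics satisfies, with probability at least $1-3/d$,
\[
 \|f_{\theta_t}-\ft\|^2\ge\Bigl(1-\frac1d\Bigr)\|\ft\|^2
 \qquad\text{for all }\ t\le\exp\Bigl(\frac14d^{\,1-A/m}\Bigr).
\]
On the same event, the same lower bound holds for every convex combination of these functions $f_{\theta_t}$. The probability is over $O$, the data, the initialization and the Brownian motion.
\end{theo}

The proof is in Appendix~\ref{app:dim}. We compare the dynamics with a run in which all labels are replaced by zero. That run is independent of $O$, so for an exponentially long time it stays in the region where the student is almost uncorrelated with the teacher. In this region the two potentials almost agree. By Theorem~\ref{theo:stab}, the real run stays there too.

Three choices of parameters are worth noting.
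\begin{itemize}
\item For a large constant $m$ and $\delta=d^{-A}$, the time exceeds $\exp(d^{1-\gamma})$ for any prescribed $\gamma>0$. By Proposition~\ref{prop:upper}(a), a kernel method learns the teacher in polynomial time from a common sample of polynomial size. Thus, on this time scale, the comparison in \cite{AS} is reversed.
\item For $m\asymp\log d$ and $\delta=d^{-A}$, the time is $\exp(\Omega(d))$, and the condition number is still polynomial.
\item For $m\asymp\log d$ and $\delta=d^{-\log\log d}$, one sequence of teacher distributions requires time $\exp(\Omega_C(d))$ for every $C$.
\end{itemize}

\paragraph{Exponential time in the condition number:}
In Theorem~\ref{theo:dim}, the range of the hyperparameters is fixed before $\delta$. In \cite{AS}, $\beta$ and $\lambda$ are tuned to $\sigma_{\min}$. The next result allows any such tuning. It starts from the example of \cite{ZGJ} that motivates the condition on $\sigma_{\min}$ in \cite{AS}: neurons whose weights sum to zero can all be reversed without changing the function. Let $m=d=3$ and
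\begin{equation}\label{eq:three}
 \ft(x)=\sum_{j=1}^3\sigma(\ip{w_j^\circ,x}),\qquad
 w_j^\circ=\tfrac1{\sqrt3}\bigl(\cos\tfrac{2\pi j}3,\ \sin\tfrac{2\pi j}3,\ \delta\bigr).
\end{equation}
The singular values are $1/\sqrt2$, $1/\sqrt2$ and $\delta$. We call a parameter of the student \eqref{eq:clipped} \emph{successful} if, after a permutation of the neurons, $\bar a_j>0$ and $\|\bar a_j\bar w_j-w_j^\circ\|\le1/10$ for all $j$. For small $\delta$, this is weaker than what the analysis of the second phase in \cite{AS} requires.

\begin{theo}\label{theo:cond}
There are $c,\delta_0>0$, depending only on $R$, such that the following holds. Consider the teacher \eqref{eq:three} with $0<\delta\le\delta_0$, the student \eqref{eq:clipped}, $s=1$ and $n\ge\delta^{-3}$. For every constant schedule with $\beta\ge1$ and $\lambda\ge0$, and every $T\le\exp(c\,\delta^{-1/3})$,
\[
 \P(\theta_T\text{ is successful})\le1-c .
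\]
\end{theo}

The proof is in Appendix~\ref{app:cond}. At high temperature, Theorem~\ref{theo:stab} shows that the dynamics never distinguishes the teacher from its reversal. At low temperature, a run that starts in a wrong well does not leave it.

\begin{rema}
We state the limits of these results. They concern the diffusion \eqref{eq:langevin}; its Euler discretization with a fixed step is in general not reversible and is not covered. They concern the networks that the dynamics visits, and do not exclude further processing such as a long noise-free phase or the weight averaging of \cite{WDL}. Theorem~\ref{theo:dim} does not exclude polynomial time when $C$ is large compared with $m$ or with $\log(1/\delta)/\log d$. Theorem~\ref{theo:cond} has no such restriction, but its failure probability is only a constant, so it does not exclude independent restarts.
\end{rema}

\section{Conclusion}

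We have shown that the exponential factors in the analysis of Langevin dynamics for two-layer ReLU teachers cannot be removed in general, either in the dimension or in the condition number. The first obstruction persists under polynomial over-parameterization, added depth and annealing, and it occurs for teachers that a kernel method learns in polynomial time. Its source is reversibility, the same property that makes the Gibbs measure available for the statistical analysis. Our results leave open the case of teachers with bounded condition number, and the question whether the dependence on the divergence in Theorem~\ref{theo:stab} can be improved to a square root.

\begin{thebibliography}{99}\small
\bibitem{AB} E.~Abbe and E.~Boix-Adser\`a. On the non-universality of deep learning: quantifying the cost of symmetry. \emph{NeurIPS}, 2022.
\bibitem{AbS} E.~Abbe and C.~Sandon. Polynomial-time universality and limitations of deep learning. \emph{Comm. Pure Appl. Math.}, 2023.
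\bibitem{AS} S.~Akiyama and T.~Suzuki. Excess risk of two-layer ReLU neural networks in teacher-student settings and its superiority to kernel methods. arXiv:2205.14818, 2022.
\bibitem{ATV} P.~Awasthi, A.~Tang, and A.~Vijayaraghavan. Efficient algorithms for learning depth-2 neural networks with general ReLU activations. \emph{NeurIPS}, 2021.
\bibitem{BMNW} A.~S. Bandeira, A.~Maillard, R.~Nickl, and S.~Wang. On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. \emph{Phil. Trans. R. Soc. A}, 2023.
\bibitem{Barbier} J.~Barbier, F.~Camilli, M.-T. Nguyen, M.~Pastore, and R.~Skerk. Statistical mechanics of extensive-width Bayesian neural networks near interpolation. arXiv:2505.24849, 2025.
\bibitem{Beals} R.~Beals, H.~Buhrman, R.~Cleve, M.~Mosca, and R.~de Wolf. Quantum lower bounds by polynomials. \emph{J. ACM}, 2001.
\bibitem{BGJ} G.~Ben Arous, R.~Gheissari, and A.~Jagannath. Algorithmic thresholds for tensor PCA. \emph{Ann. Probab.}, 2020.
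\bibitem{Chizat} L.~Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. arXiv:2202.01009, 2022.
\bibitem{DKKZ} I.~Diakonikolas, D.~M. Kane, V.~Kontonis, and N.~Zarifis. Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks. \emph{COLT}, 2020.
\bibitem{FR} T.~Farghly and P.~Rebeschini. Time-independent generalization bounds for SGLD in non-convex settings. \emph{NeurIPS}, 2021.
\bibitem{Feldman} V.~Feldman, E.~Grigorescu, L.~Reyzin, S.~Vempala, and Y.~Xiao. Statistical algorithms and a lower bound for detecting planted cliques. \emph{J. ACM}, 2017.
\bibitem{FOT} M.~Fukushima, Y.~Oshima, and M.~Takeda. \emph{Dirichlet Forms and Symmetric Markov Processes}. De Gruyter, 2nd edition, 2011.
\bibitem{Goel} S.~Goel, A.~Gollakota, Z.~Jin, S.~Karmalkar, and A.~Klivans. Superpolynomial lower bounds for learning one-layer neural networks using gradient descent. \emph{ICML}, 2020.
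\bibitem{Harel} I.~Harel, Y.~Wolanowsky, G.~Vardi, N.~Srebro, and D.~Soudry. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. \emph{NeurIPS}, 2025.
\bibitem{HKS} R.~Holley, S.~Kusuoka, and D.~Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. \emph{J. Funct. Anal.}, 1989.
\bibitem{Kato} T.~Kato. \emph{Perturbation Theory for Linear Operators}. Springer, 1966.
\bibitem{LLQ} J.~Li, X.~Luo, and M.~Qiao. On generalization error bounds of noisy gradient methods for non-convex learning. \emph{ICLR}, 2020.
\bibitem{Mou} W.~Mou, L.~Wang, X.~Zhai, and K.~Zheng. Generalization bounds of SGLD for non-convex learning: two theoretical viewpoints. \emph{COLT}, 2018.
\bibitem{MWE} A.~Mousavi-Hosseini, D.~Wu, and M.~A. Erdogdu. Learning multi-index models with neural networks via mean-field Langevin dynamics. \emph{ICLR}, 2025.
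\bibitem{NWS} A.~Nitanda, D.~Wu, and T.~Suzuki. Convex analysis of the mean field Langevin dynamics. \emph{AISTATS}, 2022.
\bibitem{RRT} M.~Raginsky, A.~Rakhlin, and M.~Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. \emph{COLT}, 2017.
\bibitem{SS} I.~Safran and O.~Shamir. Spurious local minima are common in two-layer ReLU neural networks. \emph{ICML}, 2018.
\bibitem{Shang} Z.~Shang, T.~Wakayama, G.~Lecu\'e, and T.~Suzuki. The geometry of statistical feature learning in mean-field Langevin dynamics. arXiv:2606.31429, 2026.
\bibitem{SA} T.~Suzuki and S.~Akiyama. Benefit of deep learning with non-convex noisy gradient descent: provable excess risk bound and superiority to kernel methods. \emph{ICLR}, 2021.
\bibitem{Tsipory} M.~Tsipory, O.~Gaash, I.~Harel, N.~Srebro, and D.~Soudry. Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775, 2026.
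\bibitem{VW} S.~Vempala and A.~Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. \emph{NeurIPS}, 2019.
\bibitem{WDL} S.~Wei, A.~Damian, and J.~D. Lee. Improved high-dimensional estimation with Langevin dynamics and stochastic weight averaging. arXiv:2603.06028, 2026.
\bibitem{ZGJ} M.~Zhou, R.~Ge, and C.~Jin. A local convergence theory for mildly over-parameterized two-layer neural network. \emph{COLT}, 2021.
\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

Since $W^\circ$ has operator norm at most one, $\ft$ is $\sqrt m$-Lipschitz and $|\ft|\le\sqrt m$ on the sphere. Hence $|y_i|\le2\sqrt m$. By Lemma~\ref{lemm:norm}, $\|\ft\|^2\ge1/(m^3d)\ge d^{-4}$.

(a) The mean of $\hat f_q$ is the projection of $\ft$ onto the polynomials of degree at most $q$. On their orthogonal complement, the spherical Laplacian has eigenvalues at least $(q+1)(q+d-1)\ge qd$. So the squared bias is at most $m/(qd)$. Moreover, $\|\mathbf k_q(x_i,\cdot)\|^2$ equals the dimension of the subspace, which is at most $(d+1)^q$. So the variance is at most $4m(d+1)^q/n$. Dividing by $\|\ft\|^2$ gives the claim.

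(b) Let $Z(b)=\int e^{-b\Rhat_\lambda}\dd\theta$, and note that $p=m(d+1)\le d^2$. Dropping the loss gives $Z(\beta/2)\le(2\pi/d^2)^{p/2}\le1$. On the cube of side $d^{-5}$ centered at the parameter of the teacher, we have $\|\theta\|^2\le2d$ and $\|f_\theta-\ft\|\le\sqrt{2d}\,d^{-4}$, and hence $\Rhat_\lambda\le3d^{-5}$. Jensen's inequality yields
\[
 \frac\beta2\,\E\Rhat_\lambda(\theta)\le\log\frac{Z(\beta/2)}{Z(\beta)}\le3\beta d^{-5}+5p\log d .
\]
Therefore $\E\|f_\theta-\ft\|^2\le12d^{-5}+20d^{-6}\log d\le32d^{-5}$. \qed

\section{Proof of Theorem~\ref{theo:stab}}\label{app:stab}

Let $\eta=\sup_\Omega|V|$ and fix $t>0$. The left side of the claim is at most one, so we may assume $0<\eta\le1/8$. In this section, functions are complex valued and $\|\cdot\|_\pi$ is the norm of $L^2(\pi)$.

\paragraph{Step 1: analytic continuation.}
Let $|z|<1/(4\eta)$. The weight $\omega_z=e^{-zV}$ satisfies $|\arg\omega_z|\le1/4$ and $e^{-1/4}\le|\omega_z|\le e^{1/4}$ on $\Omega$. For $\zeta=|\zeta|e^{\mathrm i\alpha}\ne0$ with $|\alpha|\le2\pi/3$, consider the bounded sesquilinear form
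\[
 \mathfrak b_{z,\zeta}(u,v)=\int_\Omega\bigl(\zeta\,u\,\overline v+\nabla u\cdot\nabla\overline v\bigr)\,\omega_z\,\dd\pi,
 \qquad u,v\in H_0^1(\Omega).
\]
Both $e^{-\mathrm i\alpha/2}\zeta\omega_z$ and $e^{-\mathrm i\alpha/2}\omega_z$ have argument at most $\pi/3+1/4<\pi/2$ in absolute value. Hence, with $c_0=e^{-1/4}\cos(\pi/3+1/4)>0$,
\begin{equation}\label{eq:coercive}
 \mathrm{Re}\bigl(e^{-\mathrm i\alpha/2}\mathfrak b_{z,\zeta}(u,u)\bigr)\ge c_0\bigl(|\zeta|\,\|u\|_\pi^2+\|\nabla u\|_\pi^2\bigr).
\end{equation}
By the Lax--Milgram theorem, there is a unique $u_{z,\zeta}\in H_0^1(\Omega)$ such that
\[
 \mathfrak b_{z,\zeta}(u_{z,\zeta},v)=\int_\Omega g\,\overline v\,\omega_z\,\dd\pi\qquad\text{for all }v\in H_0^1(\Omega).
\]
Taking $v=u_{z,\zeta}$ and using \eqref{eq:coercive} and $\|g\|_\pi\le1$, we obtain
\begin{equation}\label{eq:resolvent}
 \|u_{z,\zeta}\|_\pi\le\frac{e^{1/4}}{c_0|\zeta|}.
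\end{equation}
The form and the right side depend holomorphically on $z$ in norm, and inversion of bounded operators is holomorphic. Thus $u_{z,\zeta}$ is holomorphic in $z$ and jointly continuous in $(z,\zeta)$.

Let $\Gamma$ consist of the arc $\{|\zeta|=1/t,\ |\arg\zeta|\le2\pi/3\}$ and the two rays $\{|\zeta|\ge1/t,\ \arg\zeta=\pm2\pi/3\}$, oriented from the lower ray to the upper one. Define
\[
 S(z)=\frac1{2\pi\mathrm i}\int_\Gamma e^{t\zeta}\,u_{z,\zeta}\,\dd\zeta .
\]
By scaling, $\int_\Gamma|e^{t\zeta}|\,|\dd\zeta|/|\zeta|$ is a finite number that does not depend on $t$. So \eqref{eq:resolvent} shows that $S$ is holomorphic with values in $L^2(\pi)$, and that $\|S(z)\|_\pi\le C_1$ for an absolute constant $C_1\ge2$.

For real $z$, Lemma~\ref{lemm:form} shows that $u_{z,\zeta}=(\zeta-\mathcal A_z)^{-1}g$, where $\mathcal A_z$ is the generator of $P^{U+zV}_t$. This generator is self-adjoint and nonpositive in $L^2(\omega_z\pi)$. The spectral theorem and Cauchy's formula then give $S(z)=P_t^{U+zV}g$.

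\paragraph{Step 2: initial laws of the form $\pi(\cdot\mid E)$.}
Let $\pi(E)>0$ and put $F(z)=\pi(E)^{-1}\int_ES(z)\,\dd\pi$. This function is holomorphic for $|z|<1/(4\eta)$. By the Cauchy--Schwarz inequality, $|F|\le M:=C_1\pi(E)^{-1/2}$. For real $z$, we have $F(z)\in[0,1]$.

Fix $x\in[0,1]$ and put $\rho=1/(8\eta)\ge1$, so that $F$ is holomorphic for $|z-x|<\rho$. Let $F_N$ be its Taylor polynomial at $x$ of degree $N=\lceil\log_2M\rceil$. Cauchy's estimates give $|F-F_N|\le M2^{-N}\le1$ for $|z-x|\le\rho/2$. Hence $|F_N|\le2$ on the real interval $[x-\rho/2,x+\rho/2]$. Bernstein's inequality states that a polynomial of degree $N$ bounded by one on $[-1,1]$ has derivative at most $N$ in absolute value at the origin. Therefore
\[
 |F'(x)|=|F_N'(x)|\le4N/\rho=32\eta N .
\]
Integrating over $x\in[0,1]$, we find an absolute constant $C_2$ with
\begin{equation}\label{eq:level}
 \Bigl|\int\bigl(P_t^{U+V}g-P_t^Ug\bigr)\,\dd\pi(\cdot\mid E)\Bigr|\le C_2\,\eta\Bigl(1+\log\frac1{\pi(E)}\Bigr).
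\end{equation}

\paragraph{Step 3: general initial laws.}
Let $h=\dd\mu/\dd\pi$, $E_v=\{h>v\}$ and $w(v)=\pi(E_v)$. Then $w$ is a probability density on $(0,\infty)$, and $\mu=\int_0^\infty\pi(\cdot\mid E_v)\,w(v)\,\dd v$. The divergence of $w$ from the probability density $(1+v)^{-2}$ is nonnegative, so
\[
 \int_0^\infty w\log\frac1w\,\dd v\le2\int_0^\infty w(v)\log(1+v)\,\dd v
 \le2\int h\log(1+h)\,\dd\pi\le2\bigl(\KL(\mu\|\pi)+1\bigr).
\]
The last step uses $h\log(1+1/h)\le1$. Averaging \eqref{eq:level} against $w$ proves the theorem. \qed

\section{Proof of Theorem~\ref{theo:dim}}\label{app:dim}

We call a quantity \emph{polynomial} if, for large $d$, it is at most $d^{C'}$ with $C'$ depending only on $C$. In particular, $C'$ does not depend on $A$, which is chosen last. Put
\[
 \varepsilon=d^{-A/8},\qquad T=\exp\bigl(\tfrac14d^{1-A/m}\bigr),\qquad
 h_O(x)=m^{-1/2}\sum_{j=1}^m(-1)^j\sigma(\ip{Ou_j,x}).
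\]
We have $|\ft-h_O|\le m\delta\le\varepsilon$ on the sphere, and $d^{1-A/m}\ge\sqrt d$. When $n=\infty$, the sample averages below are replaced by expectations.

\paragraph{Step 1: rescaling.}
Let $\phi_t=\theta_t/s$, $b_t=\beta_ts^2\in[Q^{-1},Q]$ and $g_\phi=s^{-2}f_{s\phi}$. Then $\phi_0\sim\mathcal N(0,I_p)$ and
\[
 \dd\phi_t=-\nabla(E_t+V)(\phi_t)\,\dd t+\sqrt{2/b_t}\,\dd B_t,
\]
where
\[
 E_t(\phi)=\frac{s^2}{2n}\sum_{i=1}^ng_\phi(x_i)^2+\lambda_t\|\phi\|^2,\qquad
 V(\phi)=-\frac1n\sum_{i=1}^ny_i\,g_\phi(x_i).
\]
The \emph{null process} solves the same equation with $V$ removed. It depends on the inputs but not on the labels, so it is independent of $O$. Since $\beta_t\ge1$, we have $s^2\le Q$. By Assumption~\ref{assu}(i), the map $\phi\mapsto g_\phi(x)$ vanishes at the origin and is $\Lambda(r)$-Lipschitz on $\mathbf B(r)$, where $\Lambda(r)=Qr(1+\sqrt Qr)^C$.

\paragraph{Step 2: the null process stays in a ball.}
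For $D\ge1$, put $r_D=Q\sqrt{2(QD+d)}$. We claim that there is a polynomial $D\ge1$, independent of the data, such that
\begin{equation}\label{eq:dissip}
 \ip{\phi,\nabla E_t(\phi)}\ge2\lambda_t\|\phi\|^2-D\qquad\text{a.e. on }\mathbf B(r_D).
\end{equation}
If $s^2r_1^2\Lambda(r_1)^2\le1$, the Lipschitz bound gives this with $D=1$. Otherwise $s^{-2}$ is polynomial, and Assumption~\ref{assu}(ii) gives it with $D=\max\{1,Ks^{-2}\}$. Write $r=r_D$, which is polynomial.

Let $\psi(\phi)=\exp(a\|\phi\|^2)$ with $a=1/(2Q^2)$. By \eqref{eq:dissip}, on $\mathbf B(r)$ we have
\[
 -\ip{\nabla E_t,\nabla\psi}+b_t^{-1}\Delta\psi\le2a\psi\,\bigl(D+Q^2-\|\phi\|^2/Q\bigr)\le2De^{QD}.
\]
For the last inequality, note that $D+Q^2\le2DQ^2$, so the bracket is negative unless $a\|\phi\|^2\le QD$. Also $\E\psi(\phi_0)=(1-Q^{-2})^{-p/2}\le2$, and $\psi=e^{QD+d}$ on the boundary of $\mathbf B(r)$. It\^o's formula up to the exit time gives
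\begin{equation}\label{eq:ball}
 \P\bigl(\text{the null process leaves $\mathbf B(r)$ by time $T$}\bigr)\le(2+2DT)e^{-d}.
\end{equation}
Here and below, starting outside a set counts as leaving it.

\paragraph{Step 3: the null process does not find the teacher.}
Let $G\ge1$ be a polynomial, deterministic upper bound on $|g_\phi(x)|$, on $E_t(\phi)$, and on the Lipschitz constants of both in $\phi$, for $\|\phi\|\le r$. Define the bounded open set
\[
 \Omega=\bigl\{\phi\in\mathbf B(r):\ |\ip{g_\phi,h_O}|<2\varepsilon G\bigr\}.
\]
Divide $[0,T]$ into intervals of length at most $\tau_0=\varepsilon^2/(16Q^2Gd)$. While the null process is in $\mathbf B(r)$, the drift moves it by at most $\varepsilon/2$ during one interval. Each coordinate of the noise is a continuous martingale with quadratic variation at most $2Q\tau_0$ on that interval. So the noise moves the process by at most $\varepsilon/2$ throughout the interval, except with probability $2p\exp(-\varepsilon^2/(16pQ\tau_0))\le2pe^{-d}$.

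At the left end of an interval, we condition on the null process and apply Lemma~\ref{lemm:corr}. If the process is in $\mathbf B(r)$, then $|\ip{g_\phi,h_O}|\le\varepsilon G$, except with probability $4m^2\varepsilon^{-2}\exp(-d^{1-A/m}/2)$. Since $\|h_O\|<1$, a displacement of at most $\varepsilon$ keeps this correlation below $2\varepsilon G$. Together with \eqref{eq:ball}, the probability that the null process leaves $\Omega$ by time $T$ is at most
\begin{equation}\label{eq:null}
 (2+2DT)e^{-d}+\Bigl(\frac T{\tau_0}+1\Bigr)\Bigl(2pe^{-d}+\frac{4m^2}{\varepsilon^2}e^{-d^{1-A/m}/2}\Bigr)\le\frac1d
\end{equation}
for large $d$.

\paragraph{Step 4: the labels barely change the potential on $\Omega$.}
Given $O$, the variables $y_ig_\phi(x_i)$ are i.i.d.\ with mean $\ip{g_\phi,\ft}$. On $\mathbf B(r)$, they are bounded by $2\sqrt mG$ and are $2\sqrt mG$-Lipschitz in $\phi$. Hoeffding's inequality on a net of mesh $\varepsilon/(8\sqrt m)$ gives
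\[
 \P\Bigl(\sup_{\phi\in\mathbf B(r)}|V(\phi)+\ip{g_\phi,\ft}|>\varepsilon G\Bigr)
 \le2\Bigl(\frac{24r\sqrt m}\varepsilon\Bigr)^p\exp\Bigl(-\frac{n\varepsilon^2}{32m}\Bigr).
\]
Since $n\varepsilon^2\ge d^{3A/4}$, this is at most $1/d$ when $A$ and then $d$ are large enough. On $\Omega$, we have $|\ip{g_\phi,\ft}|\le3\varepsilon G$. Hence, with probability at least $1-1/d$,
\begin{equation}\label{eq:V}
 \sup_\Omega|V|\le4\varepsilon G .
\end{equation}

\paragraph{Step 5: comparison of the two processes.}
Fix $O$ and a data set satisfying \eqref{eq:V}. The schedule divides $[0,T]$ into $J\le Q$ pieces. On piece $j$, write $b^{(j)}$ for the value of $b_t$, and put $U_j=b^{(j)}E_t$. After dividing time by $b^{(j)}$, the null and the real process are the diffusions of Theorem~\ref{theo:stab} with potentials $U_j$ and $U_j+b^{(j)}V$. Let $P_j$ and $\tilde P_j$ be their transition kernels over this piece, killed on leaving $\Omega$. Let $\nu_1$ be the restriction of $\mathcal N(0,I_p)$ to $\Omega$, and let $\nu_{j+1}=\nu_jP_j$. The difference of the two survival probabilities is
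\begin{equation}\label{eq:hybrid}
 \nu_1P_1\cdots P_J1-\nu_1\tilde P_1\cdots\tilde P_J1
 =\sum_{j=1}^J\nu_j\,(P_j-\tilde P_j)\,\bigl(\tilde P_{j+1}\cdots\tilde P_J1\bigr),
\end{equation}
and each function $\tilde P_{j+1}\cdots\tilde P_J1$ takes values in $[0,1]$.

We have $0\le U_j\le QG$ on $\Omega$, and the Lebesgue density of $\nu_1$ is at most one. By the last assertion of Lemma~\ref{lemm:form} and induction, the density of $\nu_j$ is at most $e^{(j-1)QG}$. The probability measure $\pi_j\propto e^{-U_j}$ on $\Omega$ has density at least $e^{-QG}(2r)^{-p}$. Thus $\dd\nu_j/\dd\pi_j\le e^H$, where $H=Q^2G+Q\log(2r)$ is polynomial. If $\nu_j$ has total mass $\kappa\in(0,1]$, it follows that
\[
 \kappa\bigl(1+\KL(\nu_j/\kappa\,\|\,\pi_j)\bigr)\le\kappa\bigl(1+H+\log(1/\kappa)\bigr)\le H+2 .
\]
By Theorem~\ref{theo:stab}, the absolute value of \eqref{eq:hybrid} is at most $4C_0Q^2G(H+2)\,\varepsilon$.

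The factor multiplying $\varepsilon$ is polynomial. We now choose $A$ so large that Step 4 applies, that this bound is at most $1/d$, and that $6QG\varepsilon\le d^{-5}$. Averaging over $O$ and the data and using \eqref{eq:null}, we conclude that the real process stays in $\Omega$ up to time $T$ with probability at least $1-3/d$.

On this event, $|\ip{f_{\theta_t},\ft}|=s^2|\ip{g_{\phi_t},\ft}|\le3QG\varepsilon\le d^{-5}/2$ for all $t\le T$. The same bound holds for any convex combination $f$ of these functions. Since $\|\ft\|^2\ge d^{-4}$ by Lemma~\ref{lemm:norm},
\[
 \|f-\ft\|^2\ge\|\ft\|^2-d^{-5}\ge(1-1/d)\|\ft\|^2 . \tag*{\qed}
\]

\section{Proof of Theorem~\ref{theo:cond}}\label{app:cond}

Here $p=12$. All constants depend only on $R$, and $o(1)$ refers to $\delta\to0$, uniformly in $\beta$, $\lambda$, $T$ and $n$. Put $M_0=\delta^{-1/3}$. We assume $T\le e^{c_1M_0}$ for a small constant $c_1$ chosen below, and put $r=e^{2c_1M_0}$.

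\paragraph{Preliminaries.}
Let $v_j^*$ be the vector $w_j^\circ$ with $\delta=0$, let $f_*=\sum_j\sigma(\ip{v_j^*,\cdot})$, and let $\mathcal L_*(\theta)=\frac12\|f_\theta-f_*\|^2$. Since $\sum_jv_j^*=0$, the function $f_*$ is even. The clipping is odd, so $\mathcal L_*$ is invariant under the reversal $(a_j,w_j)_j\mapsto(a_j,-w_j)_j$.

The loss of each example is a bounded Lipschitz function of $\bar\theta\in[-R,R]^{12}$, and $|\ft-f_*|\le\sqrt3\delta$. Since $n\ge\delta^{-3}$, Hoeffding's inequality on a $\delta$-net shows that, with probability $1-o(1)$,
\begin{equation}\label{eq:close}
 \sup_\theta\bigl|\Lhat(\theta)-\Lhat(0)-\mathcal L_*(\theta)+\mathcal L_*(0)\bigr|=O(\delta).
\end{equation}
We fix such a data set. The gradient of $\Lhat$ is bounded by a constant. Solving the linear part of \eqref{eq:langevin} and integrating the noise term by parts, we get
\[
 \sup_{t\le T}\|\theta_t\|\le\|\theta_0\|+O(T)+3\sup_{t\le T}\|B_t\|.
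\]
So the process stays in $\mathbf B(r)$ up to time $T$ with probability $1-o(1)$.

Let $v_j(\theta)=\max\{\bar a_j,0\}\,\bar w_j$, and define the Lipschitz functions
\[
 D_\pm(\theta)=\min_{\varsigma}\max_{j\in[3]}\|v_{\varsigma(j)}(\theta)\mp v_j^*\|,
\]
where $\varsigma$ ranges over the permutations of $[3]$. For small $\delta$, a successful parameter has $D_+<1/5$. The six points $\pm v_j^*$ are at distance at least $1/\sqrt3$ from each other. Hence the sets $\{D_+\le1/5\}$ and $\{D_-\le1/5\}$ are disjoint, and the reversal exchanges them.

\paragraph{Case 1: $\beta(1+\lambda)\le M_0$.}
We apply Theorem~\ref{theo:stab} at time $T/\beta$. We take $\Omega=\mathbf B(r)$ and $U=\beta(\mathcal L_*+\lambda\|\cdot\|^2)$. We let $V$ be $\beta$ times the difference in \eqref{eq:close}, and let $\mu$ be the standard Gaussian law conditioned on $\Omega$. Then $\sup|V|=O(M_0\delta)$. The density of $\mu$ is at most one and $U\ge0$, so
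\[
 \KL(\mu\|\pi)\le\int U\,\dd\mu+12\log(2r)=O(M_0).
\]
The killed process with potential $U$ is invariant in law under the reversal. It therefore lies in $\{D_+\le1/5\}$ with probability at most $1/2$. Consequently
\[
 \P(\theta_T\text{ is successful})\le\tfrac12+O(M_0^2\delta)+o(1)=\tfrac12+o(1).
\]

\paragraph{Case 2: $\beta(1+\lambda)>M_0$.}
We use Lemma~\ref{lemm:barrier} at time $T/\beta$ with the potential
\[
 U(\theta)=\beta\bigl(\Rhat_\lambda(\theta)+\max\{\|\theta\|-r,0\}^2\bigr).
\]
The added term does not affect the process before it leaves $\mathbf B(r)$.

Suppose that $D_-(\theta)\le1/5$. Then, after a permutation, $f_\theta=\sum_j\sigma(\ip{v_j,\cdot})$, and $v_j$ makes an angle of less than $30^\circ$ with $-v_j^*$. In particular, no two of the $v_j$ are parallel. If $f_\theta=f_*$, then the two functions fail to be differentiable on the same planes, and their gradients have the same jumps across these planes. This forces $v_j=-v_j^*$ for all $j$. By compactness in $(v_1,v_2,v_3)$, there is therefore a constant $b\in(0,1/4]$ such that
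\[
 \mathcal L_*\ge4b\qquad\text{on }\{1/10\le D_-\le1/5\}.
\]
Since $R>1$, some parameter has $D_-=0$, and $\mathcal L_*$ vanishes there. Fix a small ball $E_1$ around it on which $D_-\le1/10$ and $\mathcal L_*\le b$. Fix $\lambda_0\in(0,1]$ such that $\lambda_0\|\theta\|^2\le b$ on $E_1$.

If $\lambda\le\lambda_0$, take $E=E_1$ and
\[
 \chi(\theta)=\max\bigl\{0,\ \min\{1,\ 2-10D_-(\theta),\ r+2-\|\theta\|\}\bigr\}.
\]
On $S=\{0<\chi<1\}$, either $\mathcal L_*\ge4b$ or $\|\theta\|>r+1$. By \eqref{eq:close},
\[
 \inf_SU-\sup_EU\ge\beta\bigl(2b-O(\delta)\bigr)\ge bM_0/2 .
\]

If $\lambda>\lambda_0$, we use a well at the origin. Since $|\bar u|\le u^2/2$, we have $|\Lhat(\theta)-\Lhat(0)|=O(\|\theta\|^4)$. Fix $r_0>0$ so small that this difference is at most $\lambda_0r_0^2$ on $\mathbf B(3r_0)$, and that $\mathbf B(3r_0)$ contains no successful parameter. Take $E=\mathbf B(r_0)$ and $\chi(\theta)=\max\{0,\min\{1,3-\|\theta\|/r_0\}\}$. With $S=\{0<\chi<1\}$ again,
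\[
 \inf_SU-\sup_EU\ge\beta(3\lambda-2\lambda_0)r_0^2\ge\beta\lambda r_0^2\ge\lambda_0r_0^2M_0/2 .
\]

In both situations, $\chi$ is $O(1)$-Lipschitz, the set $\{\chi>0\}$ contains no successful parameter, and the gap is at least $c_2M_0$ for a constant $c_2$ independent of $c_1$. By Lemma~\ref{lemm:barrier}, the probability of starting in $E$ and leaving $\{\chi>0\}$ by time $T$ is
\[
 O\bigl((1+T)\,r^{12}e^{-c_2M_0}\bigr)=O\bigl(e^{(25c_1-c_2)M_0}\bigr),
\]
which is $o(1)$ for $c_1=c_2/26$. Hence $\theta_T$ is unsuccessful with probability at least $\P(\theta_0\in E)-o(1)$. The set $E$ is one of two fixed balls, so $\P(\theta_0\in E)$ is bounded below by a positive constant. Together with Case 1, this proves the theorem for sufficiently small $c$ and $\delta_0$. \qed

\section{Auxiliary lemmas}

\subsection{Killed diffusions}

The following lemma collects standard facts.

\begin{lemm}\label{lemm:form}
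Let $\Omega$ be bounded and open, and let $U$ be Lipschitz on $\overline\Omega$. The equation $\dd\theta_t=-\nabla U(\theta_t)\dd t+\sqrt2\,\dd B_t$ has a weak solution up to the exit time from $\Omega$, which is unique in law. The family $(P_t^U)$ is the self-adjoint semigroup on $L^2(\Omega,e^{-U}\dd\theta)$ associated with the form $\int\nabla u\cdot\nabla v\,e^{-U}\dd\theta$ on $H_0^1(\Omega)$. In particular, if an initial measure has density at most $ce^{-U}$, then so does the surviving mass at every later time.
\end{lemm}

To see this, extend $U$ to a bounded Lipschitz function on $\R^p$. The drift is bounded, so Girsanov's theorem gives existence and uniqueness. The form of the resulting process is identified in \cite[Section~6.3]{FOT}, and that of the killed process in \cite[Section~4.4]{FOT}. The last assertion follows from symmetry and $P_t^U1\le1$.

The next lemma is the usual test function bound for an energy barrier; compare \cite{HKS}.

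\begin{lemm}\label{lemm:barrier}
Let $U$ be locally Lipschitz, and let $\chi:\R^p\to[0,1]$ be $\Lambda$-Lipschitz with compact support. Put $\Omega=\{\chi>0\}$ and $S=\{0<\chi<1\}$, and let $E\subset\{\chi=1\}$ be measurable. If $\theta_0$ has Lebesgue density at most one, then the exit time $\tau$ from $\Omega$ satisfies
\[
 \P(\theta_0\in E,\ \tau\le t)\le(1+t\Lambda^2)\,\mathrm{vol}(S)\,\exp\bigl(\sup_EU-\inf_SU\bigr).
\]
\end{lemm}

\begin{proof}
We have $\chi\in H_0^1(\Omega)$ and $0\le1-P_t^U1\le1-P_t^U\chi$. The spectral theorem and the inequality $1-e^{-u}\le u$ give
\[
 \int_E(1-P_t^U1)e^{-U}\le\int\chi(1-\chi)e^{-U}+\int\chi(\chi-P_t^U\chi)e^{-U}
 \le\int\bigl(\chi(1-\chi)+t\|\nabla\chi\|^2\bigr)e^{-U}.
\]
The last integrand vanishes almost everywhere outside $S$. The probability in question is at most $\exp(\sup_EU)$ times the left side.
\end{proof}

\subsection{Properties of the teacher}

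Let $k=m/2$, which is even, and let $h_O$ be as in Appendix~\ref{app:dim}.

\begin{lemm}\label{lemm:norm}
We have $4/(m^3d)\le\|h_O\|^2\le1/2$, and the teacher \eqref{eq:teacher} satisfies $\|\ft\|^2\ge1/(m^3d)$.
\end{lemm}

\begin{proof}
A neuron with a unit weight vector has squared norm $1/(2d)$, so $\|h_O\|^2\le m/(2d)\le1/2$. For the lower bound, take $O=I$ and write $(x_1,x_2)=\varrho(\cos\alpha,\sin\alpha)$. Then $\alpha$ is uniform and independent of $\varrho$, and $\E\varrho^2=2/d$. The coefficient of $\cos k\alpha$ in the Fourier series of $\sigma(\cos\alpha)$ has absolute value $2/(\pi(k^2-1))\ge8/(\pi m^2)$. In $\sum_j(-1)^j\sigma(\cos(\alpha-\pi j/k))$, this coefficient is multiplied by $m$. Hence
\[
 \|h_O\|^2\ge\frac1m\cdot\frac2d\cdot\frac12\Bigl(\frac8{\pi m}\Bigr)^2\ge\frac4{m^3d}.
\]
Finally, $\|\ft-h_O\|\le m\delta\le d^{-2}\le(m^3d)^{-1/2}$.
\end{proof}

The last lemma combines the vanishing moments of \cite{DKKZ} with the average correlation argument of \cite{Feldman}.

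\begin{lemm}\label{lemm:corr}
For every fixed $g\in L^2(P_X)$, every $\varepsilon\in(0,1)$ and a uniformly random $O$,
\[
 \P\bigl(|\ip{g,h_O}|>\varepsilon\|g\|\bigr)\le4m^2\varepsilon^{-2}\exp\bigl(-d\,\varepsilon^{8/m}/2\bigr).
\]
\end{lemm}

\begin{proof}
For unit vectors $u$ and $v$, homogeneity and the Hermite expansion of $\sigma$ give
\[
 \E\bigl[\sigma(\ip{u,x})\sigma(\ip{v,x})\bigr]=\frac1d\sum_{l\ge0}\gamma_l\ip{u,v}^l,
 \qquad\gamma_l\ge0,\quad\sum_l\gamma_l=\frac12 .
\]
For any vector $v$, the quantity $\ip{u_j,v}^l$ is a trigonometric polynomial of degree at most $l$, evaluated at $\pi j/k$. Since $\sum_{j=1}^{2k}(-1)^je^{\mathrm ij\pi q/k}=0$ for every integer $q$ with $|q|<k$, we have $\sum_j(-1)^j\ip{u_j,v}^l=0$ for $l<k$. Only the terms with $l\ge k$ remain, and therefore
\[
 |\ip{h_O,h_{O'}}|\le\frac12\max_{i,j}|\ip{Ou_i,O'u_j}|^k .
\]
For fixed $O$ and random $O'$, the standard bound on the measure of a spherical cap shows that $\max_{i,j}|\ip{Ou_i,O'u_j}|$ exceeds $\varepsilon^{2/k}$ with probability at most $p_0=2m^2\exp(-d\varepsilon^{8/m}/2)$.

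We may assume $\|g\|=1$. Suppose that the event $\mathcal E=\{\ip{g,h_O}>\varepsilon\}$ has positive probability. Writing the squared norm below as an expectation over two independent copies of $O$ conditioned on $\mathcal E$, we obtain
\[
 \varepsilon^2\le\bigl\|\E[h_O\mid\mathcal E]\bigr\|^2\le\frac{\varepsilon^2}2+\frac{p_0}{2\,\P(\mathcal E)} .
\]
Hence $\P(\mathcal E)\le p_0/\varepsilon^2$. Applying the same bound to $-g$ completes the proof.
\end{proof}

\end{document}
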